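# A Converse Theorem for the Online Assessment of Particle Filters: Predictive Regret Bounds the State Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter can be monitored by checking its predictions against the observations, but the quantity of interest is the hidden state. We prove that the former controls the latter, for filters with positive weights and multinomial resampling. For any fixed data record of length $t$, the mean squared error of every $[0,1]$-valued posterior expectation is at most 84 times the downward bias of the log-likelihood estimate, plus $60t/M$. Here $M$ is a lower bound on the number of particles, which may be chosen adaptively. Suppose next that the data follow the model and that the signal satisfies geometric drift and one-step minorization conditions. Then the long-run average error of a single run is at most of order $\sqrt{(r+1/M)\log M}$, where $r$ is its log-likelihood regret per observation. No observability condition or bound on the likelihood is needed. We bound the regret online with bootstrap filters that run on their own fictitious observations, which gives a finite-sample certificate for the state error. Under an additional ergodic assumption, a feedback rule reaches a prescribed accuracy whenever its number of particles stays bounded, and we prove boundedness under strong mixing. Finally, we show by example that ranks of individual observations cannot replace the regret.

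**Index Terms.** Particle filtering, sequential Monte Carlo, convergence assessment, predictive distribution, marginal likelihood, adaptive complexity.

## I. Introduction

### A. Background

Particle filters approximate the posterior distribution of the state of a dynamical model by weighted samples [1], [2]. Their user needs to know whether a given run is accurate and, if it is not, to add particles. The error cannot be measured directly, because both the state and the optimal filter are unknown.

Elvira, Míguez and Djurić [3] proposed to assess the filter through its predictions of the observations. They rank each actual observation among fictitious ones drawn from the approximate predictive distribution. They prove that the ranks become uniform when the filter converges, and they adapt the number of particles by testing for uniformity.

To trust a filter that passes such a test, one needs the reverse implication. The same authors ask in [4] whether uniform ranks suffice for convergence of the predictive and filtering approximations. They show that a fixed density whose ranks are uniform, for every number of fictitious observations, equals the true predictive density. Two gaps remain. First, that hypothesis concerns the law of a rank conditional on the past and the particles, and a run supplies only one draw from this law. Second, the conclusion concerns the observations and says nothing about the state. In filtering theory, passing from the observations to the state normally requires observability [5].

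Other results do not close these gaps. Time-uniform error estimates rest on mixing, tightness or quantitative conditions on the likelihood [6]–[9]. The recent bounds of Del Moral and Gerber [10] allow unstable signals, using confinement by the likelihood. All of these are a priori estimates. Variance estimators [11]–[13] use the run itself, but the resulting error bars are justified as the number of particles tends to infinity. Chatterjee and Diaconis [14] show that empirical variances can falsely indicate convergence even in importance sampling.

The closest results concern the likelihood estimate. Its fluctuations control the distance between the posterior and the law of one particle drawn from the output [15]–[17]. Bidirectional Monte Carlo [18] and AIDE [19] estimate related divergences using simulated data or a reference sampler. The law of one particle is the *mean* of the random particle measure. These bounds therefore do not control the error of the measure that a run actually produces. Being bounds on path space, they also grow with the horizon.

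### B. Contributions

We measure predictive accuracy by the *regret*, which is the true log-likelihood of the data minus its particle estimate. Throughout, weights are positive and resampling is multinomial. The proposal and the number of particles may be adaptive.

1. Over a finite horizon, the expected regret bounds the mean squared error of every bounded posterior expectation, up to a term of order $t/M$ (Theorem 1). The constants are absolute. The result includes coordinates that are never observed.
2. For data generated by the model and a signal satisfying drift and one-step minorization conditions, the realized regret bounds the realized time-averaged error over any horizon (Theorem 2). The constant depends on the signal alone. This is our main result.
3. The regret has an upper confidence bound that can be computed online. Under the assumptions of Theorem 2, it certifies the state estimates (Theorem 3). It also drives a rule for the number of particles, which we analyze under ergodicity and mixing assumptions (Theorem 4).
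4. The converse fails for the ranks of [3]. On an event of probability close to one, they can be independent and uniform from time 3 onwards while the filter is wrong (Proposition 2).

For general approximate filters, no statement like Theorem 1 can hold, since an unobserved coordinate can be altered without changing any prediction. A particle filter uses the same weights for the likelihood and for the state, and our proof compares the two resulting martingales.

Some ingredients come from earlier work. The martingale comparison is in the spirit of Burkholder's method [20]. Contraction by the dynamics, combined with averaging over the observations, was used by Boyen and Koller [21]. The change of measure in Section IV is the one behind conditional particle filters and [18], [19]. The forecast in Proposition 2 is of the type devised by Hamill [22], [23]. Our point there is that a bootstrap filter for a correctly specified model can produce it.

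### C. Organization of the paper

Section II describes the models and filters. Section III states the converse theorems. Section IV develops the certificate and the adaptive rule. Section V contains examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Particle Filtering

### A. State space models

Consider the hidden Markov model

$$X_0\sim\pi_0,\qquad X_t\sim\tau_t(X_{t-1},\cdot),\qquad Y_t\sim g_t(y,X_t)\,dy .$$

The state space $\mathcal X$ and the observation space are standard Borel, and $dy$ is a $\sigma$-finite measure. We assume throughout that $0<g_t<\infty$.

We write $(f,\alpha)=\int f\,d\alpha$ and $g_t^y=g_t(y,\cdot)$. Let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$, and let $p_t$ be the density of $Y_t$ given $Y_{1:t-1}$. The likelihood is $Z_t=Z_t(y_{1:t})=\prod_{s\le t}p_s(y_s)$. It is finite for almost every record, and we consider only such records.

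### B. Particle filters with a variable number of particles

**Algorithm 1.** Set $\hat\pi_0=\pi_0$ and $\hat Z_0=1$. At each time $t\ge1$:

1. Choose a positive integer $M_t$.
2. Draw $M_t$ conditionally i.i.d. pairs $(x_t^i,w_t^i)$, with $w_t^i>0$, from a law satisfying
$$E\big[w_t^i\,\varphi(x_t^i)\big]=(g_t^{y_t}\varphi,\hat\pi_{t-1}\tau_t)\quad\text{for all }\varphi\ge0. \tag{1}$$
3. Set
$$\hat Z_t=\hat Z_{t-1}\frac1{M_t}\sum_iw_t^i,\qquad \hat\pi_t=\frac{\sum_iw_t^i\delta_{x_t^i}}{\sum_iw_t^i}.$$

The number $M_t$ and the law in step 2 may depend on $y_{1:t}$, on everything generated earlier, and on auxiliary random variables. The expectation in (1) is conditional on these. The source of randomness is independent of the signal and the observations.

The bootstrap particle filter (BPF) chooses $M_t$ before seeing $y_t$, draws $x_t^i$ from $\hat\pi_{t-1}\tau_t$, and sets $w_t^i=g_t^{y_t}(x_t^i)$. Guided, auxiliary and random-weight filters also satisfy (1), provided they resample multinomially at every step.

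Define the **regret** by

$$R_t=\log Z_t-\log\hat Z_t .$$

By (1), $\hat Z_t$ is unbiased for every fixed record, so $E[R_t]\ge0$. For the BPF, let $\hat p_t(y)=M_t^{-1}\sum_i g_t(y,x_t^i)$ be the predictive density used in [3]. When the data follow the model,

$$E[R_T]=\sum_{t=1}^TE\big[\mathrm{KL}(p_t\,\|\,\hat p_t)\big].$$

Finally, fix test functions $f_t:\mathcal X\to[0,1]$. They may depend on $y_{1:t}$ but not on the particles. The **state error** is

$$e_t=\big|(f_t,\hat\pi_t)-(f_t,\pi_t)\big| .$$

## III. A Converse Convergence Result

The first result needs no further assumption on the model or the data.

**Theorem 1.** *Fix $y_{1:t}$ and run Algorithm 1 with $M_s\ge M$ for all $s\le t$. Let $N=\hat Z_t/Z_t$. Then*

$$E\Big[\sqrt N\,\Big(1+\frac{e_t^2}{80}\Big)\Big]\le1+\frac{3t}{8M}. \tag{2}$$

*Consequently,*

$$E[e_t^2]\;\le\;84\,E\big[(1-\sqrt N)^2\big]+\frac{60t}{M}\;\le\;84\,E[R_t]+\frac{60t}{M}. \tag{3}$$

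See Appendix A for a proof. It does not use that $g_t$ is a density in $y$. It therefore covers any Feynman–Kac model with positive potentials and finite normalizing constants, including models on path space.

**Remark 1.** Both terms in (3) are needed, with the orders shown. Suppose that the state is a static fair bit and that the observations carry no information. The BPF then has $R_t=0$, while its mean squared error for the bit is $\frac14\big(1-(1-1/M)^t\big)$.

For the other term, take $t=1$. Let the normalized likelihood be bounded above and away from zero, with variance $v$, and let $f_1$ be an independent, unobserved fair bit. As $M\to\infty$, we have $M\,E[e_1^2]\to(1+v)/4$ and $M\,E[R_1]\to v/2$. The variance $v$ can be arbitrarily large.

The first example shows that a bound valid for all horizons requires some forgetting. We impose it on the signal only. For a signed measure $\Delta$, write $\|\Delta\|_V=(V,|\Delta|)$.

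$(\mathfrak G)$ There are $V:\mathcal X\to[1,\infty)$, $\rho\in(0,1)$ and $b<\infty$ such that $(V,\pi_0)\le b$ and

$$\|\Delta\tau_t\|_V\le\rho\|\Delta\|_V+b\,|\Delta(\mathcal X)|$$

for every $t$ and every $\Delta$ with $\|\Delta\|_V<\infty$.

**Remark 2.** This follows from the usual conditions of Harris' theorem. Suppose that $U\ge0$ satisfies $(U,\pi_0)<\infty$ and $\tau_tU\le\gamma U+c$, with $\gamma<1$. Suppose also that $\tau_t(x,\cdot)\ge\alpha\nu_t$ whenever $U(x)\le\ell$, for some $\ell>2c/(1-\gamma)$, some $\alpha>0$ and probability measures $\nu_t$.

Hairer and Mattingly [24, Theorem 1.3] provide $\beta>0$ and $\rho<1$, depending only on these constants, such that $\|\Delta\tau_t\|_V\le\rho\|\Delta\|_V$ for $V=1+\beta U$ and every $\Delta$ of total mass zero. Applying this to $\Delta-\Delta(\mathcal X)\delta_{x_0}$, for a fixed point $x_0$, gives $(\mathfrak G)$.

**Theorem 2.** *Assume $(\mathfrak G)$, let the observations be generated by the model, and run Algorithm 1 with $M_t\ge M\ge2$ for all $t$. There is a constant $C$, depending only on $\rho$ and $b$, with the following property. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

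$$\frac1T\sum_{t=1}^Te_t\le C\sqrt{\log M\left(\frac{R_T^++\log(M/\delta)}{T}+\frac1M\right)} . \tag{4}$$

*Moreover,*

$$\frac1T\sum_{t=1}^TE[e_t]\le C\sqrt{\log M\left(\frac{E[R_T]+1}{T}+\frac1M\right)} . \tag{5}$$

See Appendix B for a proof.

The constant is the same for every observation model, proposal and adaptation rule. Tightness of the particle system is not assumed. When the regret per observation is of order $1/M$, the bound gives the Monte Carlo rate up to a factor $\sqrt{\log M}$.

Since $M$ is only a lower bound, it may be replaced by any smaller value that is at least 2. Hence, if $\epsilon\le\frac12$, $M_t\ge1/\epsilon$ and $\limsup_T E[R_T]/T\le\epsilon$, the long-run mean error is $O\big(\sqrt{\epsilon\log(1/\epsilon)}\big)$. In this sense, convergence of the predictive distributions implies convergence of the filter.

## IV. Online Assessment and Selection of the Number of Particles

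The filter computes $\hat Z_T$, so using (4) requires only an upper bound on $Z_T$. We obtain one from fictitious observations. In this section the data follow the model, and their dimension is arbitrary.

### A. Generation of fictitious runs

A **fictitious run** is a BPF that supplies its own data. After drawing its particles $\tilde x_t^i$, it picks one uniformly at random and draws $\tilde Y_t$ from $g_t(\cdot,\tilde x_t^i)$. It then weights all its particles with $\tilde Y_t$. The fictitious observation is drawn as in [3], but it is now assimilated.

Let $\tilde Z_T$ be the likelihood estimate of this run, and put

$$\tilde R_T=\log\tilde Z_T-\log Z_T(\tilde Y_{1:T}).$$

**Proposition 1.**

*(a) The sequence $\tilde Y$ has the law of $Y$, and $E[e^{-\tilde R_T}\mid\tilde Y_{1:T}]=1$.*

*(b) Take a BPF on the actual data and $K\ge1$ fictitious runs, all independent and using the same rule for the number of particles. Break ties at random. The rank of $\hat Z_T$ among $\tilde Z_T^1,\dots,\tilde Z_T^K$ is uniform if and only if, almost surely, $\hat p_t=p_t$ a.e. for all $t\le T$.*

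See Appendix C for a proof. Part (a) is the identity underlying [15], [18], [19], written forward in time.

### B. Assessing convergence

Take $K$ fictitious runs, independent of each other and of the data. The filter being assessed is any instance of Algorithm 1. Define the computable **gap**

$$G_T=\max_{k\le K}\log\tilde Z_T^k-\log\hat Z_T .$$

**Theorem 3.**

*(a) For every $T$ and $\delta\in(0,1)$,*

$$P\big(R_T>G_T+\log(1/\delta)\big)\le\frac1{K+1}+\delta .$$

*Hence, under the assumptions of Theorem 2, with probability at least $1-\frac1{K+1}-2\delta$,*

$$\frac1T\sum_{t=1}^Te_t\le C\sqrt{\log M\left(\frac{G_T^++2\log(M/\delta)}{T}+\frac1M\right)} . \tag{6}$$

*(b) Let $K=1$, let the fictitious run use at least $M$ particles, and let $\log Z_T$ be integrable. Then $E[G_T]=E[R_T]+E[\tilde R_T]$. If $(Y_t,X_{t+1})$ has a density $k_t(x;\cdot)$ given $X_t=x$, then for any probability densities $q_t$ and any $\kappa>0$,*

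$$0\le E[\tilde R_T]\le\sum_{t=1}^T\left(\frac\kappa M+E\Big[\log^+\frac{k_t(X_t;Y_t,X_{t+1})}{\kappa\,q_t(Y_t,X_{t+1})}\Big]\right). \tag{7}$$

See Appendix C for a proof.

Part (b) bounds the pessimism of the gap without any stability assumption. If $k_t\le\kappa q_t$, the mean gap exceeds the mean regret by at most $\kappa/M$ per observation. Now suppose only that the model is stationary and that the mutual information between $X_1$ and $(Y_1,X_2)$ is finite. Taking $q_t$ to be the marginal density and $\kappa=\sqrt M$ shows that $\sup_TE[\tilde R_T]/T\to0$ as $M\to\infty$.

### C. Algorithm with an adaptive number of particles

**Algorithm 2.** Fix a tolerance $\epsilon\in(0,\frac12]$ and set $M_0=\lceil1/\epsilon\rceil$. Fix nonnegative integers $J_t\to\infty$, which may grow arbitrarily slowly. Run a BPF on the data together with one fictitious run, and let $G_t=\log\tilde Z_t-\log\hat Z_t$. For $t\ge0$, set

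$$j_t=J_t\wedge\min\big\{j\ge0:\ G_t\le(2-2^{-j})\,\epsilon t\big\},$$

with $\min\emptyset=\infty$. At the next step, both runs use $M_{t+1}=2^{j_t}M_0$ particles.

The rule uses no constants of the model. Its analysis uses two more assumptions.

$(\mathfrak E)$ $T^{-1}\log Z_T(Y_{1:T})$ converges a.s. to a finite constant.

$(\mathfrak M)$ There is a function $\Gamma\ge1$ such that $p(y_{s:t}\mid X_s=x)\le\Gamma(y_s)\,p(y_{s:t}\mid X_s=x')$ for all $s\le t$, $x$, $x'$ and $y_{s:t}$. Moreover, $T^{-1}\sum_{t\le T}\Gamma(Y_t)^2$ converges a.s. to a constant $\bar\Gamma<\infty$.

By Barron's theorem [25], $(\mathfrak E)$ holds for stationary ergodic observations with finite marginal entropy and finite entropy rate. Assumption $(\mathfrak M)$ is a strong mixing condition. It holds, for example, in a stationary model with $\tau(x,\cdot)\le c\,\tau(x',\cdot)$ for all $x,x'$ and a bounded sensor function observed in Gaussian noise.

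**Theorem 4.** *Run Algorithm 2 under $(\mathfrak G)$ and $(\mathfrak E)$.*

*(a) Almost surely on the event $\{\sup_tM_t<\infty\}$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Te_t\le C'\sqrt{\epsilon\log(1/\epsilon)},$$

*where $C'$ depends only on $\rho$ and $b$.*

*(b) If $(\mathfrak M)$ also holds, then $\limsup_tM_t\le4\bar\Gamma/\epsilon$ almost surely.*

See Appendix D for a proof. Under the assumptions of part (a), an inaccurate filter cannot settle at a bounded cost.

### D. Computational cost

A fictitious run costs as much as a BPF of the same size, so Algorithm 2 doubles the cost per step. This is more than the overhead of [3]. The runs in Theorem 3 do not use the data and can be computed in advance.

The gap also contains the fluctuation of $\log Z_T$ between independent records, which is $o(T)$ under $(\mathfrak E)$. The certificate is therefore intended for long records.

## V. Examples

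### A. Uniform ranks from a failed filter

Let $A_t$ be the statistic of [3]. It counts how many of $K$ independent draws from $\hat p_t$ fall below the scalar observation $Y_t$.

**Proposition 2.** *Let $0<\delta<\frac13$ and $M_{\max}\ge M_{\min}\ge\delta^{-1}\log(1/\delta)$. There is a model with a static state and scalar Gaussian likelihoods with the following property. Take any $K$ and any BPF that chooses $M_t\in[M_{\min},M_{\max}]$ as a function of earlier ranks. Conditionally on an event of probability at least $1-3\delta$:*

1. *the ranks $(A_t)_{t\ge3}$ are i.i.d. and uniform;*
2. *a fixed set $F$ satisfies $\hat\pi_t(F)=0$ for all $t\ge3$, while $\pi_t(F)\to1$ a.s.;*
3. *$R_T/T\to\frac12\log2$ a.s.*

*Proof.* The state is $(c,S_1,S_2,\theta_3,\theta_4,\dots)$, with independent coordinates. The bit $c$ equals 1 with probability $\delta$, and the other coordinates are standard normal. The observations have the following conditional laws.

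| | $t=1$ | $t=2$ | $t\ge3$ |
|---|---|---|---|
| $c=0$ | $\mathcal N(S_1,\sigma^2)$ | $\mathcal N(S_2,\sigma^2)$ | $\mathcal N(0,1)$ |
| $c=1$ | $\mathcal N(0,1)$ | $\mathcal N(S_2,\sigma^2)$ | $\mathcal N(\theta_t,2)$ |

With probability at least $1-2\delta$, the true state has $c=0$ and some initial particle has $c=1$. On this event, let $\sigma\to0$. At time 1, the weights of the particles with $c=0$ tend to zero, and the other weights have a positive limit. At time 2, the likelihood ratio of any two distinct initial particles tends to $0$ or $\infty$.

At most $M_{\max}$ particles are drawn at each step. So for small $\sigma$, uniformly over the rule and $K$, the following event has probability at least $1-3\delta$: the true state has $c=0$, and all particles at time 3 are copies of a single particle with $c=1$.

This event and the index of the surviving particle are independent of all the $\theta$ coordinates and of the observation noises from time 3 onwards. Conditionally on the event, $\hat p_t=\mathcal N(\theta_t,2)$ for $t\ge3$, where $\theta_t$ now belongs to the survivor. The variables $Y_t-\theta_t$ are i.i.d. $\mathcal N(0,2)$. So are the fictitious observations minus $\theta_t$, independently. This proves the first claim.

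Take $F=\{c=0\}$. For $t\ge3$ the observations are i.i.d. $\mathcal N(0,1)$ given $c=0$, and i.i.d. $\mathcal N(0,3)$ given $c=1$. The law of large numbers gives $\pi_t(F)\to1$ and $T^{-1}\log Z_T\to-\frac12\log(2\pi e)$. It also gives $T^{-1}\log\hat Z_T\to-\frac12\log(4\pi e)$. ∎

Thus no test on $(A_t)_{t\ge3}$ distinguishes this filter from an exact one with advantage greater than $3\delta$.

Ranks cannot replace the regret under $(\mathfrak G)$ either. Let $X_t=(S_t,c_t)$ be i.i.d., with $S_t$ standard normal and $c_t$ an independent fair bit, and let $Y_t\sim\mathcal N(S_t,\sigma^2)$. Then $(\mathfrak G)$ holds with $V=1$, $b=1$ and any $\rho$.

For fixed $M$ the ranks are i.i.d. They are exactly uniform given that the $K$ draws use distinct particles, so each is within $K^2/(2M)$ of uniform in total variation. Yet, as $\sigma\to0$, one particle takes all the weight, and the mean error for $f_t=c_t$ tends to $\frac12$.

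### B. The growth model and the Lorenz system

The growth model of [3] has dynamics $x\mapsto x/2$, plus a bounded term and Gaussian noise. Remark 2 applies with $U(x)=|x|$.

For the stochastic Lorenz 63 equation with parameters $(\mathsf s,\mathsf r,\mathsf b)$, take $U=x_1^2+x_2^2+(x_3-\mathsf r-\mathsf s)^2$. The generator maps $U$ to

$$-2\mathsf sx_1^2-2x_2^2-2\mathsf bx_3(x_3-\mathsf r-\mathsf s)+3\le-c_1U+c_2$$

for some $c_1,c_2>0$. The diffusion is elliptic and nonexplosive, so its transition density is positive and continuous. Remark 2 therefore applies to the diffusion sampled at regular times. We make no claim about its Euler discretization.

Theorems 2 and 3(a) hold for both signals, with any positive observation density and any prior satisfying $(U,\pi_0)<\infty$.

## VI. Conclusions

The idea of assessing a particle filter through its predictions is sound when the predictions are scored by their likelihood. Over a finite horizon, the regret bounds the state error with absolute constants. For signals satisfying $(\mathfrak G)$ and data generated by the model, it does so in time average over any horizon. Fictitious runs make this bound computable, whereas ranks of individual observations do not provide one.

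The constants have not been optimized, and $C$ can be large for a slowly mixing signal. We do not know whether the factor $\log M$ is necessary. The results do not cover stratified, systematic or occasional resampling, and unstable signals are covered only over finite horizons.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $(u_i,\varphi_i)$, $i=1,\dots,M$, be i.i.d., with $u_i>0$, $E[u_i]=1$ and $\varphi_i\in[0,1]$. Put*

$$\bar u=\frac1M\sum_iu_i,\qquad m=E[u_1\varphi_1],\qquad\hat m=\frac{\sum_iu_i\varphi_i}{\sum_iu_i}.$$

*For $m_0\in[0,1]$, let $\Psi(z)=1+(z-m_0)^2/80$. Then*

$$E\big[\sqrt{\bar u}\,\Psi(\hat m)\big]\le\Psi(m)+\frac3{8M}.$$

*Proof.* Write $D=\hat m-m$ and $\psi_i=\varphi_i-m$, and put

$$H^2=E\big[(1-\sqrt{\bar u})^2\big]=2-2E\big[\sqrt{\bar u}\big],\qquad Q=E[\bar uD^2].$$

Then $|D|\le1$, $|\psi_i|\le1$, and $\bar uD=M^{-1}\sum_iu_i\psi_i$ has mean zero.

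*Step 1: symmetrization.* Take an independent copy of the sample, marked by primes, and let $S=\sum_i(u_i+u_i')$. Exchanging the $i$th pair with its copy preserves $S$ and the joint law, and changes the sign of the $i$th difference. Cross terms therefore vanish, and

$$E\frac{(\bar u-\bar u')^2}{\bar u+\bar u'}=E\frac{(u_1-u_1')^2}{S},\qquad E\frac{(\bar uD-\bar u'D')^2}{\bar u+\bar u'}=E\frac{(u_1\psi_1-u_1'\psi_1')^2}{S}. \tag{8}$$

All terms are integrable, because they are dominated by $S$. The first quantity in (8) is at most

$$2E\big[(\sqrt{\bar u}-\sqrt{\bar u'})^2\big]=4\operatorname{Var}\big(\sqrt{\bar u}\big)\le4H^2.$$

For the second, use $(u_1\psi_1-u_1'\psi_1')^2\le(u_1-u_1')^2+4u_1u_1'$. The products over the $2M(2M-1)$ ordered pairs of distinct weights sum to at most $S^2$. By exchangeability,

$$E\frac{u_1u_1'}{S}\le\frac{E[S]}{2M(2M-1)}\le\frac1M .$$

The second quantity in (8) is thus at most $4H^2+4/M$. The function $(a,n)\mapsto a^2/n$ is jointly convex for $n>0$. Averaging over the copy and applying Jensen's inequality gives

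$$E\frac{\bar u^2D^2}{1+\bar u}\le4H^2+\frac4M. \tag{9}$$

*Step 2: a bound on $Q$.* For $z\ge0$,

$$z\le\frac{\sqrt2\,z^2}{\sqrt{1+z^2}}+|1-z| .$$

Indeed, the first term on the right is at least $z$ when $z\ge1$, and at least $z^2$ when $z\le1$. Set $z=\sqrt{\bar u}$ and multiply by $|D|$. Using $(a+a')^2\le\frac32a^2+3a'^2$ and (9), we get

$$Q\le3\Big(4H^2+\frac4M\Big)+3H^2=15H^2+\frac{12}M .$$

*Step 3: conclusion.* Since $E[\bar uD]=0$, the Cauchy–Schwarz inequality gives

$$\big|E[\sqrt{\bar u}D]\big|=\big|E[(1-\sqrt{\bar u})\sqrt{\bar u}D]\big|\le H\sqrt Q .$$

In the same way, $E[\sqrt{\bar u}D^2]\le Q+H\sqrt Q$. Now expand

$$\Psi(\hat m)=\Psi(m)+\frac{2(m-m_0)D+D^2}{80}.$$

As $\Psi\ge1$ and $|m-m_0|\le1$,

$$E\big[\sqrt{\bar u}\,\Psi(\hat m)\big]\le\Psi(m)-\frac{H^2}2+\frac{3H\sqrt Q+Q}{80}.$$

Finally, $3H\sqrt Q+Q\le\frac32H^2+\frac52Q\le39H^2+30/M$. ∎

**Proof of Theorem 1.** For $0\le s\le t$, define

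$$\beta_s(x)=p(y_{s+1:t}\mid X_s=x),\qquad\phi_s(x)=E[f_t(X_t)\mid X_s=x,\ y_{s+1:t}],$$

so that $\beta_t=1$ and $\phi_t=f_t$. These functions satisfy

$$\beta_{s-1}=\tau_s(g_s^{y_s}\beta_s),\qquad\beta_{s-1}\phi_{s-1}=\tau_s(g_s^{y_s}\beta_s\phi_s).$$

Put

$$N_s=\frac{\hat Z_s\,(\beta_s,\hat\pi_s)}{Z_t},\qquad m_s=\frac{(\beta_s\phi_s,\hat\pi_s)}{(\beta_s,\hat\pi_s)} .$$

By (1), $E[N_s]=1$, so these quantities are a.s. well defined. At the endpoints, $N_0=1$, $m_0=(f_t,\pi_t)$, $N_t=N$ and $m_t=(f_t,\hat\pi_t)$.

Condition on everything determined before the draws at time $s$, including $M_s$. The pairs

$$u_i=\frac{w_s^i\,\beta_s(x_s^i)}{(\beta_{s-1},\hat\pi_{s-1})},\qquad\varphi_i=\phi_s(x_s^i) \tag{10}$$

satisfy the assumptions of Lemma 1, with $m=m_{s-1}$, $\hat m=m_s$ and $\bar u=N_s/N_{s-1}$. Since $E[\sqrt{N_{s-1}}]\le1$,

$$E\big[\sqrt{N_s}\,\Psi(m_s)\big]\le E\big[\sqrt{N_{s-1}}\,\Psi(m_{s-1})\big]+\frac3{8M}.$$

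Summing over $s$ gives (2).

Let $H^2=E[(1-\sqrt N)^2]=2-2E[\sqrt N]$. Then (2) reads $E[\sqrt Ne_t^2]\le40H^2+30t/M$. Considering separately $N\ge\frac14$ and $N<\frac14$ shows that

$$e_t^2\le2\sqrt N\,e_t^2+4(1-\sqrt N)^2 .$$

This proves the first inequality in (3). The second follows from $2(1-\sqrt N)\le-\log N$. ∎

## Appendix B: Proof of Theorem 2

We work on windows of length $L$. Theorem 1 compares the particle filter with the exact filter started from the particles at the beginning of the window. Lemma 2 compares that exact filter with the true one. Lemma 4 shows that the particles cannot stay in the tails without incurring regret.

Put $B=b/(1-\rho)$. Let $\mathcal F_t$ be generated by $Y_{1:t}$ and all variables of the algorithm up to time $t$. Given $\mathcal F_t$, the state $X_t$ has law $\pi_t$. Hence, by (1), for every $\varphi\ge0$,

$$E\big[e^{-(R_{t+1}-R_t)}(\varphi,\hat\pi_{t+1})\,\big|\,\mathcal F_t\big]=\int(g_{t+1}^y\varphi,\hat\pi_t\tau_{t+1})\,dy=(\varphi,\hat\pi_t\tau_{t+1}). \tag{11}$$

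In particular, $e^{-R_t}$ is a martingale and $e^{-R_t/2}$ is a supermartingale.

**Lemma 2.** *Assume $(\mathfrak G)$. Let $\nu$ and $\nu'$ be laws for $X_s$ that integrate $V$. Write $\gamma_k(y,dx)\,dy$ and $\gamma_k'(y,dx)\,dy$ for the corresponding joint laws of $(Y_{s+1:s+k},X_{s+k})$. Let $z_k(y)$ and $z_k'(y)$ be the densities of the observations, and put $H^2=\int(\sqrt{z_L}-\sqrt{z_L'})^2dy$. Then*

$$\int\|\gamma_L-\gamma_L'\|_V\,dy\le\rho^L(V,\nu+\nu')+2BH .$$

*Proof.* Let $\Delta_k=\gamma_k-\gamma_k'$ and $a_k=\int\|\Delta_k\|_Vdy$. The measure $\Delta_{k+1}$ is $\Delta_k\tau_{s+k+1}$ multiplied by the likelihood of the new observation. That likelihood integrates to one in the observation, so

$$a_{k+1}=\int\|\Delta_k\tau_{s+k+1}\|_V\,dy\le\rho a_k+b\int|z_k-z_k'|\,dy .$$

For $k\le L$, the last integral is at most $\int|z_L-z_L'|\,dy\le2H$. Iterate from $a_0\le(V,\nu+\nu')$. ∎

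**Lemma 3.** *Under the assumptions of Theorem 2, let $L\ge1$ and $\lambda\in(0,1]$. Put*

$$\zeta_s=1\wedge\rho^L(V,\hat\pi_s+\pi_s),\qquad\vartheta=\frac LM+(20+2B^2)\lambda^2 .$$

*Then*

$$E\big[e^{-(R_{s+L}-R_s)/2}(1+\lambda e_{s+L})\,\big|\,\mathcal F_s\big]\le e^{\vartheta+\lambda\zeta_s}.$$

*Proof.* Condition on $\mathcal F_s$, and use the notation of Lemma 2 with $\nu=\hat\pi_s$ and $\nu'=\pi_s$. The next $L$ observations have density $z_L'$. Write $f=f_{s+L}$, and put

$$m=\frac{(f,\gamma_L)}{z_L},\qquad m'=\frac{(f,\gamma_L')}{z_L'},\qquad N=\frac{\hat Z_{s+L}}{\hat Z_s\,z_L},\qquad D=|(f,\hat\pi_{s+L})-m| .$$

Then $e_{s+L}\le D+|m-m'|$ and $e^{-(R_{s+L}-R_s)}=Nz_L/z_L'$.

Condition also on the observations $y$ of the window, and apply (2) with initial law $\hat\pi_s$. Since $\lambda D\le D^2/80+20\lambda^2$ and $\sqrt N$ has conditional mean at most one,

$$E\big[\sqrt N(1+\lambda e_{s+L})\,\big|\,\mathcal F_s,y\big]\le1+\frac LM+20\lambda^2+\lambda|m-m'| .$$

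Multiply by $\sqrt{z_L/z_L'}$ and integrate against $z_L'\,dy$. The expectation in the lemma is then at most

$$1-\frac{H^2}2+\frac LM+20\lambda^2+\lambda I,\qquad I=\int\sqrt{z_Lz_L'}\,|m-m'|\,dy .$$

Since $(f-m,\gamma_L)=0$,

$$z_L'|m-m'|=|(f-m,\gamma_L'-\gamma_L)|\le\|\gamma_L-\gamma_L'\|_V .$$

By symmetry, the same bound holds for $z_L|m-m'|$, and hence for $\sqrt{z_Lz_L'}\,|m-m'|$. Also $I\le1$. Lemma 2 now gives $I\le2BH+\zeta_s$. To finish, use $-H^2/2+2\lambda BH\le2\lambda^2B^2$ and $1+a\le e^a$. ∎

**Lemma 4.** *Under the assumptions of Theorem 2, suppose that $\rho^L\le1/M$. Put $v_s=\rho^L(V,\hat\pi_s)$ and $v_s'=\rho^L(V,\pi_s)$, and define*

$$\Xi'=-R_T+\frac{1-\rho}2\sum_{s=0}^{T-1}(1\wedge v_s)-\frac{2bT}M,\qquad\Xi''=\frac{1-\rho}2\sum_{s=0}^{T-1}(1\wedge v_s')-\frac{2bT}M .$$

*Then $E[e^{\Xi'}]\le1$ and $E[e^{\Xi''}]\le1$.*

*Proof.* Apply (11) to $\varphi=1+\rho^LV$ and use $(\mathfrak G)$. Since $v/(1+v)\ge(1\wedge v)/2$,

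$$E\big[e^{-(R_{s+1}-R_s)}(1+v_{s+1})\,\big|\,\mathcal F_s\big]\le1+\rho v_s+\frac bM\le(1+v_s)\exp\Big(\frac bM-\frac{1-\rho}2(1\wedge v_s)\Big).$$

Iterate, using $1+v_T\ge1$ and $1+v_0\le e^{b/M}$. This gives the first claim. The exact filter satisfies (11) with zero regret, which gives the second. ∎

**Proof of Theorem 2.** Let $L=\lceil\log M/\log(1/\rho)\rceil$. Then $\rho^L\le1/M$, and $L\le C_\rho\log M$ for a constant $C_\rho$. If $T<L$, both assertions follow from $e_t\le1$. So assume $T\ge L$.

Fix $j\in\{0,\dots,L-1\}$. Divide $[0,T]$ into $[0,j]$, consecutive windows of length $L$, and a final shorter interval. Apply Lemma 3 on the windows, and the supermartingale property of $e^{-R_t/2}$ on the other two intervals. Since $\log(1+a)\ge a/2$ on $[0,1]$,

$$E\exp\Big(-\frac{R_T}2+\sum_{\substack{L\le t\le T\\ t\equiv j\ (\mathrm{mod}\ L)}}\Big(\frac{\lambda e_t}2-\vartheta-\lambda\zeta_{t-L}\Big)\Big)\le1 .$$

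Average the exponents over $j$. By convexity of the exponential,

$$\Xi_\lambda=-\frac{R_T}2+\frac1L\sum_{t=L}^T\Big(\frac{\lambda e_t}2-\vartheta-\lambda\zeta_{t-L}\Big)$$

satisfies $E[e^{\Xi_\lambda}]\le1$. Solve this identity for the sum of the errors, and use $\zeta_s\le(1\wedge v_s)+(1\wedge v_s')$. We obtain the pathwise inequality

$$\begin{aligned}\sum_{t=1}^Te_t\le{}&L+\frac L\lambda\Big(R_T+2\Xi_\lambda+\frac{2T}M\Big)+(40+4B^2)\lambda T\\&+\frac4{1-\rho}\Big(R_T+\Xi'+\Xi''+\frac{4bT}M\Big).\end{aligned} \tag{12}$$

For (5), we may assume $E[R_T]<\infty$. By Jensen's inequality, each of $\Xi_\lambda$, $\Xi'$ and $\Xi''$ has nonpositive mean. Put $d=(E[R_T]+1)/T+1/M$. Then (12) bounds the mean average error by $C_1(\lambda+Ld/\lambda)$, where $C_1$ depends only on $\rho$ and $b$. If $Ld\le1$, take $\lambda=\sqrt{Ld}$. Otherwise use $e_t\le1$.

For (4), consider the values $\lambda=2^{-k}$ with $0\le k\le\log_2M$. There are at most $M$ of them. By Markov's inequality and a union bound, with probability at least $1-\delta$ the variables $\Xi'$, $\Xi''$ and all these $\Xi_\lambda$ are at most $\log(2M/\delta)$. On this event, put

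$$d=\frac{R_T^++\log(2M/\delta)}T+\frac1M .$$

For every $\lambda$ in the grid, (12) bounds the average error by $C_2(\lambda+Ld/\lambda)$, where $C_2$ depends only on $\rho$ and $b$. If $Ld\le1$, then $M^{-1/2}\le\sqrt{Ld}\le1$, so the grid contains a value between $\sqrt{Ld}$ and $2\sqrt{Ld}$. Choose that value. If $Ld>1$, use $e_t\le1$. Since $\log(2M/\delta)\le2\log(M/\delta)$, this proves (4). ∎

## Appendix C: Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** (a) Let $\omega$ collect all random inputs of the fictitious run, except those used to draw $\tilde Y_t$ from the predictive mixture. Let $\hat Z_T(\omega,y)$ be the likelihood estimate obtained from the inputs $\omega$ and a prescribed record $y$.

Given $\omega$, the density of $\tilde Y_{1:T}$ is the product of the predictive mixtures, which is $\hat Z_T(\omega,y)$. Thus, for every $\Phi\ge0$,

$$E[\Phi(\omega,\tilde Y_{1:T})]=\int E_\omega\big[\hat Z_T(\omega,y)\,\Phi(\omega,y)\big]\,dy . \tag{13}$$

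By (1), $E_\omega[\hat Z_T(\omega,y)]=Z_T(y)$. So $\tilde Y_{1:T}$ has density $Z_T$. Given $\tilde Y_{1:T}=y$, the law of $\omega$ is tilted by $\hat Z_T(\omega,y)/Z_T(y)=e^{\tilde R_T}$. This proves (a).

(b) Let $N=\hat Z_T/Z_T$ for the actual run, and define $F(z)=P(\hat Z_T<z)+\frac12P(\hat Z_T=z)$. Then $E[F(\hat Z_T)]=\frac12$ and $E[N\mid Y_{1:T}]=1$. By (13), the rank $A\in\{0,\dots,K\}$ satisfies

$$\frac{E[A]}K=1-E[F(\tilde Z_T)]=1-E[NF(\hat Z_T)]=\frac12-E\big[(N-1)\big(F(\hat Z_T)-F(Z_T)\big)\big].$$

The last integrand is nonnegative. If $A$ is uniform, it therefore vanishes a.s.

If $F(\hat Z_T)=F(Z_T)$ with $\hat Z_T\ne Z_T$, then $\hat Z_T$ lies in a nondegenerate closed interval to which its law gives no mass. This has probability zero. Hence $N=1$ a.s. Integrating out the last observations gives $\hat Z_t=Z_t$ for all $t\le T$, and so $\hat p_t=p_t$ a.e.

Conversely, if these densities agree, (13) shows that the $K+1$ likelihood estimates are i.i.d. The rank is then uniform. ∎

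**Proof of Theorem 3.** (a) Let $k^*$ be the first index maximizing $Z_T(\tilde Y_{1:T}^k)$. The actual record and the $K$ fictitious records are i.i.d., so

$$P\big(Z_T(Y_{1:T})>Z_T(\tilde Y_{1:T}^{k^*})\big)\le\frac1{K+1}.$$

Given all the fictitious records, $\exp(-\tilde R_T^{k^*})$ has mean one. It therefore exceeds $1/\delta$ with probability at most $\delta$. Outside these two events,

$$\log Z_T(Y_{1:T})\le\log\tilde Z_T^{k^*}+\log(1/\delta).$$

This proves the first assertion. Combining it with (4) gives (6).

(b) We have

$$G_T=R_T+\tilde R_T+\log Z_T(\tilde Y_{1:T})-\log Z_T(Y_{1:T}). \tag{14}$$

The two logarithms have the same mean. Also $E[\tilde R_T]\ge0$, by Proposition 1(a) and Jensen's inequality.

For the upper bound, let $\eta_t$ be the law from which the fictitious run draws its particles at time $t$, and let $\xi_t$ be their empirical measure. Put $h_t(x)=p(\tilde Y_{t:T}\mid X_t=x)$. The factorization in (10) gives

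$$\tilde R_T=\sum_{t=1}^T\log\frac{(h_t,\xi_t)}{(h_t,\eta_t)} .$$

Condition on the run up to the particles at time $t$. By Proposition 1(a), applied from that time onwards, $\tilde Y_{t:T}$ has density $(h_t,\xi_t)$. The conditional mean of the $t$th summand is therefore the divergence between the laws of $Y_{t:T}$ under $X_t\sim\xi_t$ and under $X_t\sim\eta_t$.

These observations are generated from $z=(Y_t,X_{t+1})$ by a fixed kernel. By data processing, the divergence is at most $\mathrm{KL}(\xi_tk_t\|\eta_tk_t)$. Now average over the particles, using symmetry to single out one of them and Jensen's inequality for the others. The result is at most

$$\iint\eta_t(dx)\,k_t(x;z)\log\Big(1+\frac{k_t(x;z)}{M\,\eta_tk_t(z)}\Big)\,dz .$$

The logarithm is bounded by

$$\frac{\kappa\,q_t(z)}{M\,\eta_tk_t(z)}+\log^+\frac{k_t(x;z)}{\kappa\,q_t(z)} .$$

The first term integrates to at most $\kappa/M$. By (1) and (13), $E[\eta_t]$ is the law of $X_t$, so the second term gives the expectation in (7). ∎

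## Appendix D: Proof of Theorem 4

For the actual filter, the variables of the fictitious run are auxiliary variables, so Theorem 2 applies. For the fictitious run, we include the actual data and the random inputs of the actual filter in $\omega$. Thus (13) and Proposition 1(a) apply as well.

Both records have the same law. By $(\mathfrak E)$ and (14),

$$G_t=R_t+\tilde R_t+o(t)\quad\text{a.s.} \tag{15}$$

(a) Since $E[e^{-\tilde R_t}]=1$, the Borel–Cantelli lemma gives $\tilde R_t\ge-2\log t$ for all large $t$. If $M_t$ is bounded, then eventually $j_t<J_t$, and so $G_t\le2\epsilon t$. Hence $\limsup_tR_t/t\le2\epsilon$. Apply (4) with $M=M_0$ and $\delta=T^{-2}$, and use the Borel–Cantelli lemma again.

(b) Fix $s<t$. Apply the factorization (10) on the window $(s,t]$, starting from $\hat\pi_s$, and call its factors $\bar u_{s+1},\dots,\bar u_t$. Write $\Gamma_k=\Gamma(y_k)$.

By $(\mathfrak M)$, the terms averaged in $\bar u_k$ lie in $[1/\Gamma_k,\Gamma_k]$. They have mean one, so the conditional variance of $\bar u_k$ is at most $\Gamma_k/M_k$. Use the identity $1/u=2-u+(1-u)^2/u$. Conditionally on the record and the earlier draws, it follows that

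$$E[1/\bar u_k]\le e^{\Gamma_k^2/M_k},\qquad E[\bar u_k^2]\le e^{\Gamma_k^2/M_k}. \tag{16}$$

Also by $(\mathfrak M)$, changing the law of $X_s$ changes the likelihood of the window by a factor of at most $\Gamma_{s+1}$. The first bound in (16) therefore gives

$$E\exp\Big(R_t-R_s-\log\Gamma(Y_{s+1})-\sum_{k=s+1}^t\frac{\Gamma(Y_k)^2}{M_k}\Big)\le1 .$$

The same inequality holds with $(\tilde R,\tilde Y)$ in place of $(R,Y)$. Indeed, $e^{\tilde R_t-\tilde R_s}\le\Gamma_{s+1}\prod_k\bar u_k$ for the fictitious run. The density in (13) supplies a second factor $\prod_k\bar u_k$, and the second bound in (16) applies.

Use Markov's inequality at level $3\log t$, a union bound over $s<t$, and the Borel–Cantelli lemma. Assumption $(\mathfrak M)$ gives $\max_{k\le t}\Gamma(Y_k)^2=o(t)$, and likewise for $\tilde Y$. Together with (15), this shows that a.s., uniformly in $s<t$,

$$G_t-G_s\le\sum_{k=s+2}^t\frac{\Gamma(Y_k)^2+\Gamma(\tilde Y_k)^2}{M_k}+o(t). \tag{17}$$

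Let $j^*\ge1$ be the smallest integer for which $M^*=2^{j^*}M_0\ge2\bar\Gamma/\epsilon$. Then $M^*\le4\bar\Gamma/\epsilon$. Put $a=(2-2^{1-j^*})\epsilon\ge\epsilon$, and choose $t_0$ such that $J_t\ge j^*$ for all $t\ge t_0$.

For $t>t_0$, let $s$ be the last time in $[t_0,t]$ at which $G_s\le as$. If there is none, put $s=t_0$. The rule gives $M_k\ge M^*$ for $s+2\le k\le t$. By (17) and $(\mathfrak M)$,

$$G_t\le as+\frac{2\bar\Gamma}{M^*}(t-s)+o(t)\le at+o(t).$$

Since $a<(2-2^{-j^*})\epsilon$, it follows that $j_t\le j^*$ for all large $t$. ∎
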